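# When specification search can be made harmless: Regression adjustment in Neyman's model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin (2013) answered Freedman's statistical objections to regression adjustment in randomized experiments, but not the worry that researchers will search for a favorable specification. This paper takes up that worry for completely randomized experiments with bounded outcomes and two groups of comparable size. Fix a menu of regressions whose capacity is $o(\sqrt n)$, for example all choices of $k$ covariates out of $K$ with $k\log K=o(\sqrt n)$. After suitable out-of-sample predictions are subtracted from the outcomes, all the regressions give asymptotically the same estimate and sandwich standard error. If that standard error has the usual order $n^{-1/2}$, the ordinary confidence interval is asymptotically valid after any search of the menu. The estimate is asymptotically at least as precise as the best specification. No sparsity, outcome model or condition on the covariates is assumed, except that regressions with interactions must pass a check against extrapolation. In the worst case, no transformation of the outcomes can improve the order $\sqrt n$. For individual menus whose variance inflation factors tend to one, a necessary and sufficient condition is given for protection by a transformation that leaves pure noise almost unchanged. It holds for all subsets of $o(n)$ covariates.

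## 1. Introduction

A randomized experiment has one difference in means and a great many regression-adjusted estimates. Each adjusted estimate may be defensible if it is chosen in advance. The largest of them is not, and readers can seldom tell which kind they have been shown.

Freedman (2008) objected that adjustment can lose precision, misstate standard errors and introduce bias. Lin (2013) showed that treatment–covariate interactions and the sandwich estimator remove the first two problems in large samples, where the third is minor. He concluded that the best remaining arguments for unadjusted estimates are their transparency and the risk of specification search. This risk does not fade as the sample grows. It is usually handled by forbidding the search or by widening the confidence interval.

This paper shows that one can often do neither. Under Neyman's model of randomization inference, with two groups of comparable size, I prove three things.

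(i) Suppose outcomes are bounded and the menu of specifications has capacity $o(\sqrt n)$. Up to a constant, capacity is at most the size of the largest specification plus the logarithm of the number of specifications. Replace each outcome by a *gain score*, the outcome minus a suitable prediction made from other subjects' data. Then all the regressions on the menu agree asymptotically, with or without interactions, provided the interacted ones do not extrapolate. A researcher may inspect them all and report any one. Its sandwich interval is asymptotically valid, unless prediction is so good that the standard error is $o(n^{-1/2})$. The common estimate is asymptotically at least as precise as the best specification. Under Freedman's fourth-moment condition on the outcomes, the same holds for capacity $o(n^{1/3})$.

(ii) The order $\sqrt n$ is a barrier for every method. Some menus of that capacity disagree by a fixed fraction of a standard error for every assignment and every outcome vector that varies within groups.

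(iii) Particular menus can be much larger. For menus whose variance inflation factors tend to one, I determine exactly when agreement can be achieved without fitting pure noise. The answer is that it can be achieved for all populations with bounded moments of some order above two if and only if it can be achieved when the outcomes are coin flips. A vanishing perturbation of gain scores then suffices, and validity and precision are retained.

So precision and protection from search need not be traded against each other. The predictions that supply the second also supply the first.

### 1.1. Precedents

Leamer (1983) proposed reporting the extreme estimates over a family of specifications. In his terms, result (i) makes the extreme bounds collapse to a point on the scale of the standard error. Berk et al. (2013) allow arbitrary search in a Gaussian model, at the cost of a critical value that can grow without bound with the menu. Tsiatis et al. (2008) and Spiess (2025) limit what the analyst may see or which estimators may be used. Sarfati and Vilfort (2026) residualize an estimator on diagnostic statistics.

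Another literature justifies a single adaptive rule chosen in advance [Aronow and Middleton (2013), Bloniarz et al. (2016), Wager et al. (2016), Wu and Gagnon-Bartsch (2018), Li and Zhao (2026)]. I take out-of-sample prediction from this work. Section 3.1 shows that an efficient rule can still leave the search a great deal of room.

The closest result I know is that of Belloni, Chernozhukov and Hansen (2014), whose double-selection estimator permits the analyst to append further controls. It assumes an approximately sparse model, sparse-eigenvalue conditions and independent sampling. None of these is needed here. In particular, the predictable part of the outcome need not be close to any specification.

The tools have several sources. Residuals that are nearly uncorrelated with a large family of functions appear in weak regularity lemmas [Frieze and Kannan (1999)] and in work on multicalibration and omniprediction [Hébert-Johnson et al. (2018), Gopalan et al. (2022)]. The fitting criterion combines a transductive lasso [Alquier and Hebiri (2012)] with an overlapping group penalty [Jacob, Obozinski and Vert (2009)]. Its analysis without design conditions follows the approach of Greenshtein and Ritov (2004).

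## 2. Basic framework

### 2.1. The Neyman model

Subject $i=1,\dots,n$ has fixed potential outcomes $a_i$ and $b_i$. Group $A$ is a simple random sample of size $n_A$, with indicator vector $T$, and the other subjects form group $B$. We observe $Y_i=T_ia_i+(1-T_i)b_i$ and wish to estimate $\mathrm{ATE}=\bar a-\bar b$. Put
$$p=n_A/n,\qquad \rho=p(1-p),\qquad t=T-p\mathbf 1,\qquad c=(1-p)a+pb,\qquad \tau=a-b.$$
The Euclidean norm is $\|x\|$, and $x\circ y$ is the coordinatewise product. The vector $r(x)$ is $x$ centered within each treatment group. The vector $\varepsilon$ has independent fair signs as entries and is independent of $T$.

### 2.2. Menus of regressions

A *specification* is the subspace $V\subset\mathbb R^n$ spanned by $\mathbf 1$ and some baseline covariates. Its hat matrix is $H_V$. A *menu* $\mathcal S$ is a nonempty collection of specifications that does not depend on the assignment. It may be infinite.

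For an OLS regression $X$ of an outcome vector $x$, write $\widehat{\mathrm{ATE}}_X(x)$ for the coefficient on $T$, $\mathrm{SE}_X(x)$ for its sandwich standard error, and $H_X$ for the hat matrix. The subscript $0$ denotes the regression on $\mathbf 1$ and $T$ alone. The researcher may report any member of the set $\mathcal X(T)$ consisting of:

- the unadjusted regression;
- the usual regression on $T$ and $V$, for any $V\in\mathcal S$ with $T\notin V$;
- Lin's regression on $T$, $V$ and their centered interactions, for any $V\in\mathcal S$ such that
$$\min\{\|T\circ x\|^2,\ \|(\mathbf 1-T)\circ x\|^2\}\ge\kappa\|x\|^2\quad\text{for all }x\in V. \tag{2.1}$$

Here $\kappa>0$ is any fixed constant. The check (2.1) uses no outcomes. It excludes regressions that extrapolate along a direction that is almost absent from one group.

The *capacity* of the menu is
$$s=E\|\varepsilon\|_{\mathcal S}^2,\qquad\text{where}\qquad \|x\|_{\mathcal S}=\sup_{V\in\mathcal S}\|H_Vx\|.$$
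This is the largest sum of squares that the search can explain, on average, when the outcomes are coin flips. Always $1\le s\le n$. If each specification has dimension at most $k$, then
$$s\le4\log|\mathcal S|+2k. \tag{2.2}$$

Precision will be compared with
$$\sigma_V^2=\frac{\|c-H_Vc\|^2}{n\rho},\qquad \gamma_V^2=\frac{\|\tau-H_V\tau\|^2}{n}.$$
These are the quantities in Lin's Theorems 1 and 2, with population values in place of limits. For a prespecified $V$ meeting his conditions, the interacted estimator has asymptotic variance $\sigma_V^2/n$, and its sandwich variance is asymptotically $(\sigma_V^2+\gamma_V^2)/n$. Neither the unadjusted estimator nor the usual adjustment for $V$ has smaller asymptotic variance.

## 3. Connections with prediction

### 3.1. What the search exploits

This subsection is only motivation. Take a balanced design, a constant effect, and a fixed number $K$ of uncorrelated covariates, each explaining a share $R^2/K$ of the outcome variance. In large samples, adjusting for a subset $J$ moves the estimate by
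$$-\frac{R}{\sqrt K}\sum_{j\in J}W_j$$
unadjusted standard errors, where the standardized imbalances $W_j$ are independent standard normals. Choosing $J=\{j:W_j<0\}$ gains $R\sqrt{K/(2\pi)}$ on average. With 40 covariates and $R^2=0.2$, this is about 1.1 standard errors.

Efficiency alone is no cure. Let $K$ be large and allow at most $K^{2/3}$ covariates. No specification explains more than a share $K^{-1/3}$ of the variance, so the difference in means is nearly as precise as any of them. Yet a search typically moves it by more than $RK^{1/6}$ standard errors.

In general, the movement is at most of order
$$\frac1n\times\|t\|_{\mathcal S}\times\|\text{residual}\|_{\mathcal S}.$$
The imbalance $\|t\|_{\mathcal S}$ is at most of order $\sqrt s$. We therefore need residuals with $\|\cdot\|_{\mathcal S}$ much smaller than $\sqrt{n/s}$. On the other hand, sampling noise has size about $\sqrt s$ in this seminorm, and stable predictions should ignore patterns that small. There is room between the two levels when $s=o(\sqrt n)$.

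### 3.2. Gain scores

The construction uses a seminorm $N$, a clipping level $L$ and a tolerance $\lambda$. Let
$$N^\circ(g)=\sup\{g'x:N(x)\le1\}.$$
When $N=\|\cdot\|_{\mathcal S}$, this is the infimum of $\sum_j\|g_j\|$ over decompositions $g=\sum_jg_j$ in which each $g_j$ belongs to some specification. Let $\psi$ clip a number to $[-L,L]$, and let $\Psi(x)=\int_0^x\psi$.

We predict two targets $y$, each through an observable unbiased proxy $\tilde y$:
$$y=c,\quad \tilde y_i=t_i^2Y_i/\rho;\qquad\qquad y=\tau/2,\quad \tilde y_i=t_iY_i/(2\rho).$$
The factors $t_i^2/\rho$ are Lin's "tyranny of the minority" weights. For a set $I$ of subjects, let $\hat g$ minimize
$$\sum_{i\in I}\Psi(g_i)-\sum_{i\notin I}\tilde y_ig_i+\frac{\lambda^2}{2n}N^\circ(g)^2. \tag{3.1}$$
Set $f^I_i=\psi(\hat g_i)$ for $i\in I$, and $f^I_i=0$ otherwise. These predictions are unique. They use outcomes and assignments only from outside $I$. Let $f$ be the average of $f^I+f^{I^c}$ over all subsets $I$, so that no random split has to be chosen.

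Take $\hat c=f$ for the first target and $\hat\tau=2f$ for the second. Put
$$\hat a=\hat c+p\hat\tau,\qquad \hat b=\hat c-(1-p)\hat\tau.$$
The gain scores are
$$G_i=Y_i-T_i\big(\hat a_i-\overline{\hat a}\big)-(1-T_i)\big(\hat b_i-\overline{\hat b}\big),$$
where the bars denote means over all $n$ subjects.

## 4. Inference after a search

### 4.1. Assumptions

As in Freedman's and Lin's papers, limits refer to a sequence of finite populations. The covariates and the menu may change arbitrarily with $n$.

**Condition 1.** For a fixed $q\in(2,\infty]$, the outcomes are measured in units such that $n^{-1}\sum|a_i|^q\le1$ and $n^{-1}\sum|b_i|^q\le1$. For $q=\infty$, this means $|a_i|,|b_i|\le1$.

**Condition 2.** For a fixed $p_0>0$, we have $p_0\le p\le1-p_0$.

**Condition 3.** The capacity satisfies $\delta_n:=s^{1-1/q}\,n^{1/q-1/2}\to0$.

Condition 3 says $s=o(\sqrt n)$ for bounded outcomes and $s=o(n^{1/3})$ for $q=4$.

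### 4.2. Results

Form the gain scores with
$$N=\|\cdot\|_{\mathcal S},\qquad L=(n/s)^{1/q},\qquad \lambda^2=L\sqrt n.$$
For bounded outcomes, $L=1$ and $\lambda=n^{1/4}$, whatever the menu. All proofs are in the supplement.

**Theorem 1.** *Assume Conditions 1–3.*

*(a) All the regressions agree:*
$$\sqrt n\sup_{X\in\mathcal X(T)}\Big\{\big|\widehat{\mathrm{ATE}}_X(G)-\widehat{\mathrm{ATE}}_0(G)\big|+\big|\mathrm{SE}_X(G)-\mathrm{SE}_0(G)\big|\Big\}=O_P\big(\delta_n^{1/2}\big).$$

*(b) There are bounded nonrandom sequences $\sigma_n^2,\gamma_n^2\ge0$ such that*
$$n\,\mathrm{SE}_0(G)^2=\sigma_n^2+\gamma_n^2+o_P(1).$$
*Along any subsequence with $\sigma_n^2\to\sigma^2$, the variable $\sqrt n\,(\widehat{\mathrm{ATE}}_0(G)-\mathrm{ATE})$ converges in distribution to a normal variable with mean $0$ and variance $\sigma^2$.*

*(c) These sequences satisfy*
$$\sigma_n^2\le\inf_{V\in\mathcal S}\sigma_V^2+o(1),\qquad \gamma_n^2\le\inf_{V\in\mathcal S}\gamma_V^2+o(1).$$

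**Corollary 1.1.** *Assume Conditions 1–3, and let $z$ be the upper $\alpha/2$ normal quantile. For every $\theta>0$,*
$$\limsup_{n\to\infty}P\Big(\mathrm{SE}_0(G)\ge\theta/\sqrt n,\ \text{ and }\ \big|\widehat{\mathrm{ATE}}_X(G)-\mathrm{ATE}\big|>z\,\mathrm{SE}_X(G)\text{ for some }X\in\mathcal X(T)\Big)\le\alpha.$$

**Remarks.** (i) The corollary covers all the intervals at once, with the usual critical value. It therefore covers every rule for choosing among them, including one that seeks the smallest $p$-value. The proviso on $\mathrm{SE}_0(G)$ sets aside almost perfect prediction.

(ii) Transformations, cutpoints and products of covariates are simply more covariates. Dropping a subject from the usual regression amounts to adding a dummy variable for that subject. By (2.2), with bounded outcomes the researcher may choose any $k$ of $K\ge2$ covariates and also discard any $j$ subjects from the usual regression, provided $k\log K+j\log n=o(\sqrt n)$.

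(iii) For a general menu, (3.1) may be expensive to solve. Suppose outcomes are bounded, the menu consists of all choices of $k$ out of $K\ge2$ covariates, and $k\log K=o(\sqrt n)$. Suppose also that the eigenvalues of all $k\times k$ correlation matrices are bounded away from zero. Then one may fit (3.1) using only the $K$ single-covariate specifications, with $\lambda^2=\sqrt n/k$ and one uniformly random split $(I,I^c)$. This takes four convex programs of polynomial size. The theorem and corollary still hold for the whole menu, with $o_P(1)$ in part (a).

(iv) Freedman's precision problem also disappears. On gain scores, the usual adjustment is asymptotically equivalent to the interacted one, even when the design is unbalanced.

## 5. The barrier at $\sqrt n$

Could better predictions, or a better design, protect every menu of some larger capacity? The next result rules this out. It holds for each assignment and each outcome vector, so it applies however the assignment was drawn and however the outcomes were transformed.

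**Theorem 2.** *Let $n$ be sufficiently large and $20\log n\le s\le n$. There is a menu of single-covariate specifications, with capacity at most $s$, that has the following property. For every assignment with two nonempty groups and every $x\in\mathbb R^n$ with $r(x)\ne0$, one usual OLS estimate on the menu lies above $\widehat{\mathrm{ATE}}_0(x)$, and another lies below it, each by at least*
$$\frac{\sqrt\rho}{360}\,\frac{s}{\sqrt n}\;\mathrm{SE}_0(x).$$

Thus $s=o(\sqrt n)$ is the weakest condition on capacity alone that can ensure agreement to within a vanishing fraction of a standard error. The covariates in the proof are pure noise. Beyond the barrier, chance correlations are enough for the search.

## 6. A criterion for each menu

Theorem 2 concerns the worst menu. A given menu may have large capacity and still be easy to protect, if a vanishing perturbation of the gain scores is allowed.

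In this section, $\mathcal X(T)$ is any set of OLS regressions that includes the unadjusted one. Each must contain an intercept and have an identified coefficient on $T$. The set and its regressors may depend on the assignment through any known rule, but not on the outcomes. Write $\widehat{\mathrm{ATE}}_X(x)=w_X'x$.

**Condition 4.** There are constants $\eta_n\le1$ with $\eta_n\to0$ such that every $X\in\mathcal X(T)$ has variance inflation factor $\|w_X\|^2/\|w_0\|^2\le1+\eta_n$.

This condition replaces (2.1). It can be enforced by discarding the regressions that violate it.

Define
$$h_T(x)=\sup_{X\in\mathcal X(T)}\max\Big\{n\big|\widehat{\mathrm{ATE}}_X(x)-\widehat{\mathrm{ATE}}_0(x)\big|,\ \|H_Xr(x)\|\Big\}.$$
If $h_T(x)=o(\sqrt n)$, no regression moves the estimate on the $n^{-1/2}$ scale, and none appreciably reduces the residual mean square.

A transformation $(T,Y)\mapsto\tilde G\in\mathbb R^n$ *protects* the menu if $h_T(\tilde G)=o_P(\sqrt n)$ for every sequence of populations satisfying Condition 1. Erasing the data would do this, so a restriction is needed. Call the transformation *mild* if it does not fit pure noise: when $a=b=\varepsilon$, it satisfies $\|\tilde G-Y\|=o_P(\sqrt n)$. Finally, put
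$$\phi_T(x)=\min_{d\in\mathbb R^n}\{\|d\|+h_T(x-d)\},\qquad \omega_n^2=\frac1nE\,\phi_T(\varepsilon)^2.$$
The number $\omega_n$ depends only on the design and the menu.

**Theorem 3.** *Assume Conditions 1, 2 and 4. A mild transformation that protects the menu exists if and only if $\omega_n\to0$.*

*When $\omega_n\to0$, one can take $\tilde G=G-d$. Here $G$ is the vector of gain scores for a suitable choice of $N$, $L$ and $\lambda$, while $d$ has mean zero in each group and $\|d\|^2/n\to0$ in probability. With this choice:*

*(a) Theorem 1(b) and Corollary 1.1 hold with $\tilde G$ in place of $G$.*

*(b) Theorem 1(c) holds with the infima taken over all fixed specifications $V$ that, with probability at least $1/2$, lie in the column space of some $X\in\mathcal X(T)$.*

**Corollary 3.1.** *Under Conditions 1, 2 and 4, we have $\omega_n\to0$ in each of these cases:*

*(a) The regressions use any subsets or linear combinations of $K=o(n)$ fixed covariates, with or without treatment interactions.*

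*(b) The regressions are among those of Section 2.2, and $s=o(\sqrt n)$.*

**Remarks.** (i) The necessity of $\omega_n\to0$ is easy. The substance is the converse: a criterion involving only coin flips governs all populations, however strongly the outcomes and treatment effects depend on the covariates.

(ii) For a suitable $\eta_n$, with probability tending to one, Condition 4 discards none of the regressions without interactions in case (a), and none at all in case (b). So all $2^K$ usual regressions can be protected, whatever the leverage or collinearity of the covariates. Case (b) restores the order $\sqrt n$ under Freedman's moment condition.

## 7. Further remarks

Something must still be settled before the data are seen, namely the menu and the scaling of the outcomes in Condition 1. But one no longer has to guess which covariates matter. The gain scores can be computed once and distributed with the data, and later analysts can use ordinary regression software. A prespecified regression on raw outcomes may be contradicted by another equally plausible one. Under Theorem 1, such disputes within the menu vanish in large samples.

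The results do not address a search over outcomes or subgroups, which changes the estimand. They are also asymptotic, and I have not studied how large a sample they require in practice. The difference in raw means remains the most transparent summary and should still be reported. Within the limits above, however, protection from a search over covariates does not require giving up the precision of adjustment.

## Supplement: Proofs

The letter $C$ denotes constants depending only on $p_0$ and $\kappa$. In Lemmas 1–3, Conditions 1 and 2 hold, and $N$, $s$, $L$, $\lambda$ are any seminorm and numbers with
$$N(x)\le\|x\|,\quad E\,N(\varepsilon)^2\le s,\quad 1\le s\le n,\quad L=(n/s)^{1/q},\quad \nu:=L\sqrt s\le\lambda.$$
Note that $N^\circ(g)\ge\|g\|$. Call a vector *regular* if it satisfies the bound in Condition 1. A regular $x$ has
$$\|x\|\le\sqrt n,\qquad \|x\|_\infty\le n^{1/q}\le\nu,\qquad \|x-\psi(x)\|\le\nu. \tag{S.1}$$
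The last bound holds because $\sum_ix_i^2\,1\{|x_i|>L\}\le nL^{2-q}=\nu^2$ for finite $q$. It is trivial for $q=\infty$.

### S.1. Preliminaries

*Proof of (2.2).* Let $\xi$ be a standard Gaussian vector. Since $\cosh x\le e^{x^2/2}$,
$$Ee^{\|H_V\varepsilon\|^2/4}=Ee^{\xi'H_V\varepsilon/\sqrt2}\le Ee^{\|H_V\xi\|^2/4}\le2^{k/2}.$$
Jensen's inequality gives $e^{s/4}\le|\mathcal S|\,2^{k/2}$. ∎

**Lemma 1.** *Let $x$ be a fixed vector.*

*(a) For any seminorm $N$, $E\,N(x\circ\varepsilon)^2\le\|x\|_\infty^2\,E\,N(\varepsilon)^2$.*

*(b) Suppose $x$ is supported on $I$, and $U$ indicates a simple random sample from $I$ with sampling fraction $p_I$. Then $E\,N(x\circ(U-p_I\mathbf 1))^2\le16s\|x\|_\infty^2$.*

*(c) If $x$ is regular, then $E\,N(x\circ\varepsilon)^2+E\,N(x\circ t)^2\le C\nu^2$.*

*Proof.* (a) The left side is convex in $x$ and equals $E\,N(\varepsilon)^2$ at every vertex of $[-1,1]^n$. Now rescale.

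(b) Let $m$ be the sample size. We may assume $0<m<|I|$, so that $v=m(|I|-m)/|I|\ge1/2$. Draw $M\sim\mathrm{Bin}(|I|,p_I)$ independently, and add or delete subjects at random until the sample has size $M$. The new indicators $U'_i$, $i\in I$, are independent Bernoulli($p_I$) variables. Since $E(M-m)_+=E(m-M)_+$, for $i\in I$ we have
$$E(U_i'-p_I\mid U)=\beta(U_i-p_I),\qquad \beta=1-\frac{E|M-m|}{2v}\ge1-\frac1{2\sqrt v}>\frac14.$$
Let $U''$ be an independent copy of $U'$. Two applications of Jensen's inequality bound the quantity in (b) by $16\,E\,N(x\circ(U'-U''))^2$. The vector $U'-U''$ has the distribution of $|U'-U''|\circ\varepsilon$, so (a) applies.

(c) Apply (a) and (b) to $\psi(x)$. For the remainder, use (S.1) and $N\le\|\cdot\|$. ∎

### S.2. The predictions

The next lemma is the main step. It shows that the predictions remove what the seminorm can detect and yet stay close to a nonrandom vector.

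**Lemma 2.** *For either target $y$, there is a nonrandom $f^*$ with $\|f^*\|_\infty\le L$ such that, with $e=y-f^*$:*

*(a) $N(e)\le2\lambda$, $\ e'f^*\ge-n\nu/\lambda$, and $\|f^*\|^2\le nN(y)/\lambda$.*

*(b) $E\|f-f^*\|^2\le Cn\nu/\lambda$ and $E|t'(f-f^*)|\le C(n\nu/\lambda)^{1/2}$.*

*(c) $E\,N(y-f)\le C\lambda$ and $E\,N(t\circ(y-f))\le C\nu$.*

*The same bounds hold if $f=f^I+f^{I^c}$ for one uniformly random $I$.*

*Proof.* Both targets are regular, and $\tilde y=y+t\circ y^\#$, where
$$y^\#=\frac{1-p}{p}\,a-\frac{p}{1-p}\,b\quad\text{for }y=c,\qquad y^\#=\frac a{2p}+\frac b{2(1-p)}\quad\text{for }y=\tau/2.$$
In both cases $y^\#/C$ is regular.

*Optimality conditions.* Put $\mu=\lambda^2/n$. The penalty $\frac\mu2N^\circ(g)^2$ is closed and convex, and it is at least $\frac\mu2\|g\|^2$. Hence the minimizers below exist. Its convex conjugate is $N(x)^2/(2\mu)$. By Fenchel's equality, a subgradient $x$ of the penalty at $g$ satisfies
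$$N(x)=\mu N^\circ(g),\qquad x'g=\mu N^\circ(g)^2. \tag{S.2}$$
For two such pairs, the inequality $x'g\le N(x)N^\circ(g)$ gives
$$(x_1-x_2)'(g_1-g_2)\ge\mu\{N^\circ(g_1)-N^\circ(g_2)\}^2. \tag{S.3}$$
Also, for real $x$ and $x'$,
$$\{\psi(x)-\psi(x')\}(x-x')\ge\{\psi(x)-\psi(x')\}^2. \tag{S.4}$$
At a minimizer $\hat g$ of (3.1), the vector $\hat x=\tilde y\circ\mathbf 1_{I^c}-f^I$ is a subgradient of the penalty. Applying (S.3) and (S.4) to two minimizers shows that $f^I$ is unique.

*Part (a).* Let $g^*$ minimize
$$\tfrac12\sum_i\Psi(g_i)-\tfrac12y'g+\tfrac\mu2N^\circ(g)^2,$$
and set $f^*=\psi(g^*)$. Then $e/2$ is a subgradient of the penalty at $g^*$.

For each $i$, we have $\{\psi(y_i)-\psi(g_i^*)\}g_i^*\le y_i^2/4$. Indeed, the left side is nonpositive if $|g_i^*|>L$, and otherwise it is a quadratic with maximum $\psi(y_i)^2/4$. By (S.1) and (S.2),
$$\mu N^\circ(g^*)^2=e'g^*/2\le n/8+\nu N^\circ(g^*)/2.$$
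Since $\nu\le\lambda$, this forces
$$N^\circ(g^*)\le n/\lambda. \tag{S.5}$$
Now (S.2) gives $N(e)\le2\lambda$ and $e'g^*\ge0$.

Clipping gives $(\psi(y)-f^*)'(g^*-f^*)\le0$. Therefore
$$e'(g^*-f^*)\le\nu\|g^*\|\le n\nu/\lambda,$$
and so $e'f^*\ge-n\nu/\lambda$. Finally, $\|f^*\|^2\le (f^*)'g^*\le y'g^*\le nN(y)/\lambda$.

*Stability.* Take $I=\{i:\varepsilon_i=1\}$, a uniformly random subset. Put
$$d^I=f^I-f^*\circ\mathbf 1_I,\qquad \Delta=N^\circ(\hat g)-N^\circ(g^*).$$
Then $\hat x-e/2=\xi-d^I$, where
$$\xi=-\tfrac12\,\varepsilon\circ(y+f^*)+t\circ y^\#\circ\mathbf 1_{I^c}.$$
Lemma 1, applied conditionally on $I$ for the second term, gives $E\,N(\xi)^2\le C\nu^2$. By (S.3)–(S.5),
$$\|d^I\|^2+\mu\Delta^2\le\xi'(\hat g-g^*)\le N(\xi)\,(2n/\lambda+|\Delta|).$$
Use $N(\xi)|\Delta|\le\mu\Delta^2/2+N(\xi)^2/(2\mu)$ and take expectations:
$$E\|d^I\|^2+\tfrac\mu2E\Delta^2\le Cn\nu/\lambda. \tag{S.6}$$
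In particular, (S.2) and (S.5) give
$$E\,N(\hat x)\le\lambda+\mu E|\Delta|\le C\lambda. \tag{S.7}$$

*Parts (b) and (c).* Condition on $I$ and on the assignments outside $I$. Then $f^I$ and $d^I$ are fixed, and $A\cap I$ is a simple random sample from $I$, with sampling fraction $p_I$, say. Put $D=|I|^{1/2}|p_I-p|$, with $D=0$ if $I$ is empty. The hypergeometric variance formula gives $ED^2\le1/4$ unconditionally.

On $I$, write $t_i=(T_i-p_I)+(p_I-p)$. The sum $\sum_{i\in I}(T_i-p_I)d_i^I$ has conditional mean zero and conditional variance at most $\|d^I\|^2$. The rest of $t'd^I$ is at most $D\|d^I\|$ in absolute value. Thus
$$E|t'd^I|\le C\big(E\|d^I\|^2\big)^{1/2}. \tag{S.8}$$
The same decomposition and Lemma 1(b) give
$$E\,N(t\circ f^I)\le4L\sqrt s+L\,ED\le C\nu. \tag{S.9}$$

The set $I^c$ has the same distribution as $I$, and $f-f^*$ is an average of $d^I+d^{I^c}$. So (S.6) and (S.8) prove (b).

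Similarly, $y-f$ is an average of $(y\circ\mathbf 1_{I^c}-f^I)+(y\circ\mathbf 1_I-f^{I^c})$, and
$$y\circ\mathbf 1_{I^c}-f^I=\hat x-t\circ y^\#\circ\mathbf 1_{I^c}.$$
The first bound in (c) follows from (S.7) and Lemma 1(c). The second follows from (S.9) and Lemma 1(c). ∎

Let $e_c$ be the vector $e$ for the first target, and let $e_\tau$ be twice the vector $e$ for the second. Define
$$e_a=e_c+pe_\tau,\qquad e_b=e_c-(1-p)e_\tau,\qquad G^*=T\circ e_a+(\mathbf 1-T)\circ e_b,$$
$$\sigma_n^2=\|e_c\|^2/(n\rho),\qquad \gamma_n^2=\|e_\tau\|^2/n.$$

**Lemma 3.** *Suppose $\nu/\lambda\to0$, $\lambda/\sqrt n\to0$, and $N(x)\ge|\mathbf 1'x|/(3\sqrt n)$ for all $x$. Then $\|r(G)-G^*\|=o_P(\sqrt n)$, and the conclusions of Theorem 1(b) hold. Moreover, for either target and every specification $V$,*
$$\|e\|^2\le\|y-H_Vy\|^2+2n\nu/\lambda+2\sqrt n\,\|H_Ve\|. \tag{S.10}$$

*Proof.* Expanding the square gives $\|y-H_Vy\|^2\ge\|e\|^2+2e'(f^*-H_Vy)$. With Lemma 2(a), this proves (S.10).

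Next, $\|e\|^2=e'y-e'f^*\le\sqrt n\|e\|+n$, so $\|e\|\le2\sqrt n$. Also $\|e\|_\infty\le2\nu=o(\sqrt n)$ and $|\bar e|\le6\lambda/\sqrt n\to0$. Bounds of the same orders hold for $e_a$ and $e_b$. The group means of $G^*$ therefore tend to zero in probability.

Up to a constant in each group, $G$ equals
$$G^\dagger=T\circ(a-\hat a)+(\mathbf 1-T)\circ(b-\hat b).$$
Lemma 2(b) gives $\|G^\dagger-G^*\|=o_P(\sqrt n)$. This proves the first claim.

Since $(1-p)\hat a+p\hat b=\hat c$, direct calculation and Lemma 2(b) give
$$\sqrt n\,\big(\widehat{\mathrm{ATE}}_0(G)-\mathrm{ATE}\big)=\frac{t'(c-\hat c)}{\rho\sqrt n}=\frac{t'e_c}{\rho\sqrt n}+o_P(1).$$
The last fraction has mean zero and variance $\sigma_n^2+o(1)$. If $\sigma_n^2\to0$, it tends to zero in probability. If $\sigma_n^2\to\sigma^2>0$, apply the finite-population central limit theorem [Hájek (1960); Li and Ding (2017), Theorem 1]. Under Condition 2, that theorem says that $t'x$, standardized, is asymptotically normal whenever $\|x-\bar x\mathbf 1\|_\infty/\|x-\bar x\mathbf 1\|\to0$.

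Finally, $\sum_{i\in A}e_{a,i}^2$ has mean $p\|e_a\|^2$ and variance at most $\|e_a\|_\infty^2\|e_a\|^2=o(n^2)$. The same reasoning applies in group $B$. Since $\mathrm{SE}_0(G)=\|t\circ r(G)\|/(n\rho)$,
$$n\,\mathrm{SE}_0(G)^2=\frac{\|e_a\|^2}{np}+\frac{\|e_b\|^2}{n(1-p)}+o_P(1)=\sigma_n^2+\gamma_n^2+o_P(1).\qquad∎$$

### S.3. Regression algebra

For any regression $X$, the weight vector $w_X$ lies in its column space and satisfies $w_X'\mathbf 1=0$ and $w_X'T=1$. In particular, $w_0=t/(n\rho)$. Hence $u_X=n(w_X-w_0)$ lies in the column space and is orthogonal to $\mathbf 1$ and $T$. It follows that
$$\widehat{\mathrm{ATE}}_X(x)-\widehat{\mathrm{ATE}}_0(x)=\frac{u_X'H_Xr(x)}n,\qquad \mathrm{SE}_X(x)=\big\|w_X\circ\{r(x)-H_Xr(x)\}\big\|, \tag{S.11}$$
and that $\|u_X\|^2=n^2(\|w_X\|^2-\|w_0\|^2)$.

**Lemma 4.** *Assume Condition 2 and $\|t\|_{\mathcal S}^2\le n\rho/2$. Every regression of Section 2.2 satisfies, for all $x$,*
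$$\|u_X\|\le C\|t\|_{\mathcal S},\qquad \|H_Xr(x)\|\le C\big\{\|T\circ x\|_{\mathcal S}+\|(\mathbf 1-T)\circ x\|_{\mathcal S}\big\}.$$

*Proof.* Both left sides vanish for the unadjusted regression. Write $r=r(x)$. Every specification contains $\mathbf 1$, so
$$\|T\circ r\|_{\mathcal S}\le\|T\circ x\|_{\mathcal S}+|T'x|/\sqrt{n_A}\le C\|T\circ x\|_{\mathcal S},$$
and likewise in group $B$. It is therefore enough to prove the second bound with $r$ in place of $x$ on the right.

For the usual regression, put $\tilde t=t-H_Vt$. Then $w_X=\tilde t/\|\tilde t\|^2$, and
$$\|u_X\|^2=\frac{n^2\|H_Vt\|^2}{n\rho\,\|\tilde t\|^2}\le\frac{2\|H_Vt\|^2}{\rho^2}.$$
The column space is the orthogonal sum of $V$ and the span of $\tilde t$. Because $t'r=0$,
$$|\tilde t\,'r|=|t'H_Vr|\le\|H_Vt\|\,\|H_Vr\|\le\|\tilde t\|\,\|H_Vr\|.$$
Hence $\|H_Xr\|\le\sqrt2\,\|H_Vr\|$, which gives the second bound.

For the interacted regression, the column space is the orthogonal sum of $T\circ V$ and $(\mathbf 1-T)\circ V$. By (2.1), the projection of $r$ on $T\circ V$ has norm at most $\kappa^{-1/2}\|H_V(T\circ r)\|$.

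The weights in group $A$ reproduce population means: $(T\circ w_X)'v=\bar v$ for $v\in V$. So $u_A=T\circ u_X$ satisfies $u_A'v=-t'v/p$. Write $u_A=T\circ v$ with $v\in V$. Then
$$\|u_A\|^2=u_A'v\le\|H_Vt\|\,\|v\|/p\le\|H_Vt\|\,\|u_A\|/(p\sqrt\kappa).$$
Group $B$ is treated in the same way. ∎

### S.4. Theorem 1 and its corollary

*Proof of Theorem 1.* With the stated tuning,
$$\nu/\lambda=\lambda\sqrt{s/n}=\delta_n^{1/2}\to0.$$
Lemma 3 gives part (b). Part (c) follows from (S.10), because $\|H_Ve\|\le2\lambda$ for every $V\in\mathcal S$.

For part (a), Lemma 1(b) gives $\|t\|_{\mathcal S}=O_P(\sqrt s)$. Since $s=o(n)$, Lemma 4 applies with probability tending to one. We have
$$T\circ G^\dagger=p(a-\hat a)+t\circ(a-\hat a),$$
so Lemma 2(c) gives $\|T\circ G^\dagger\|_{\mathcal S}=O_P(\lambda)$. The same holds in group $B$. Put $r=r(G)=r(G^\dagger)$. Then
$$\sup_X\|u_X\|=O_P(\sqrt s),\qquad \sup_X\|H_Xr\|=O_P(\lambda),\qquad \|r\|_\infty\le C\nu.$$
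By (S.11),
$$n\big|\widehat{\mathrm{ATE}}_X(G)-\widehat{\mathrm{ATE}}_0(G)\big|\le\|u_X\|\,\|H_Xr\|,$$
$$n\big|\mathrm{SE}_X(G)-\mathrm{SE}_0(G)\big|\le\|u_X\|\,\|r\|_\infty+(\|u_X\|+C)\|H_Xr\|.$$
Uniformly in $X$, both are $O_P(\lambda\sqrt s)=O_P(\sqrt{n\delta_n})$. ∎

*Proof of Corollary 1.1.* It is enough to consider subsequences on which $\sigma_n^2\to\sigma^2$ and $\gamma_n^2\to\gamma^2$. If $\sigma^2+\gamma^2=0$, the event $\mathrm{SE}_0(G)\ge\theta/\sqrt n$ has probability tending to zero. Otherwise, some interval can miss only if
$$\sqrt n\,\big|\widehat{\mathrm{ATE}}_0(G)-\mathrm{ATE}\big|\ge z(\sigma^2+\gamma^2)^{1/2}-o_P(1).$$
The limiting probability is at most $\alpha$. Note that this argument needs only a uniform lower bound on the standard errors. ∎

*Proof of remark (iii) in Section 4.* Let $N$ be the seminorm of the single-covariate menu. Its capacity is $O(\log K)$, so $\nu^2/\lambda^2=O(k\log K/\sqrt n)\to0$, and Lemmas 2 and 3 apply. The eigenvalue bound gives $\|x\|_{\mathcal S}\le C'\sqrt k\,N(x)$ for a constant $C'$. Thus the bounds of order $\lambda$ in the proof of Theorem 1 become bounds of order $\sqrt k\,\lambda=n^{1/4}$. Since $\|t\|_{\mathcal S}=o_P(n^{1/4})$ by (2.2), that proof gives the stated conclusions. ∎

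### S.5. Theorem 2

Define $\zeta>0$ by $(2\zeta+1)^2=s/10$. For large $n$ we have $\zeta\ge1$, and hence $\zeta^2\ge s/90$. Draw $m=\lfloor e^{s/5}\rfloor$ independent standard Gaussian vectors $z_1,\dots,z_m\in\mathbb R^n$ as covariates. By (2.2), the menu has capacity at most $4s/5+4\le s$.

Fix an orthonormal pair $(v_1,v_2)$. The probability that $z_j'v_1$ and $z_j'v_2$ both lie in $[2\zeta,2\zeta+1]$ is at least $e^{-s/10}/(2\pi)$. Independently, the component of $z_j$ orthogonal to the pair has squared norm at most $2n$ with probability at least $1/2$. When both events occur, $\|z_j\|^2\le4n$. The probability that no $j$ succeeds is at most
$$\exp\{-e^{s/10}/(8\pi)\}\le\exp\{-n^2/(8\pi)\}.$$

The orthonormal pairs form a subset of the ball of radius $\sqrt2$ in $\mathbb R^{2n}$. By the volume bound, they contain a net of radius $1/(2\sqrt n)$ with at most $(7\sqrt n)^{2n}$ points. For large $n$, a union bound shows that some realization of the covariates succeeds at every point of the net. Fix that realization. Passing from a net point to a nearby pair changes each inner product by at most $1\le\zeta$. So for *every* orthonormal pair there is a covariate $z$ with
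$$z'v_1\ge\zeta,\qquad z'v_2\ge\zeta,\qquad \|z\|^2\le4n.$$

Given $T$ and $x$, put $r=r(x)$, and take $v_1=\pm t/\|t\|$ and $v_2=r/\|r\|$. Since $z'r>0$, we have $r(z)\ne0$, so the usual regression on $z$ is identified. It changes the estimate by
$$-\frac{t'z}{n\rho}\cdot\frac{z'r}{\|r(z)\|^2}.$$
Both signs occur, and the magnitude is at least $\zeta^2\|t\|\,\|r\|/(4n^2\rho)$. Finally, $\|t\|=\sqrt{n\rho}$ and $\|r\|\ge n\rho\,\mathrm{SE}_0(x)$. ∎

### S.6. Theorem 3 and its corollary

The function $h_T$ is a supremum of seminorms, possibly infinite, and depends on $x$ only through $r(x)$. By lower semicontinuity and coercivity, the minimum defining $\phi_T$ is attained. A minimizer $d$ has zero group means, since replacing $d$ by $r(d)$ would otherwise reduce the objective. The function $\phi_T$ is a seminorm that depends only on $r(x)$. For every $X\in\mathcal X(T)$,
$$\|H_Xr(x)\|\le\phi_T(x)\le\|x\|. \tag{S.12}$$

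*Necessity.* Suppose a mild transformation protects the menu. Protection along every sequence of populations implies protection uniformly over populations, by choosing a worst population for each $n$. It therefore holds when $a=b=\varepsilon$. Then
$$\phi_T(\varepsilon)\le\|\varepsilon-\tilde G\|+h_T(\tilde G)=o_P(\sqrt n).$$
Since $\phi_T(\varepsilon)\le\sqrt n$, it follows that $\omega_n\to0$.

*Construction.* Suppose $\omega_n\to0$. Define the nonrandom seminorm
$$N(x)=\tfrac13\Big\{|\mathbf 1'x|/\sqrt n+E\,\phi_T(T\circ x)+E\,\phi_T\big((\mathbf 1-T)\circ x\big)\Big\},$$
where the expectations are over the assignment, with $x$ held fixed. Then $N\le\|\cdot\|$. By Jensen's inequality and Lemma 1(a),
$$E\,N(\varepsilon)^2\le s:=\max\{1,\ n\omega_n^2,\ n\eta_n\},$$
where $s\le n$ and $s=o(n)$. Take $L=(n/s)^{1/q}$, so that $\nu=\sqrt n\,(s/n)^{1/2-1/q}=o(\sqrt n)$. Take $\lambda=(\nu\sqrt n)^{1/2}$. Lemmas 2 and 3 apply.

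Because $e_a$ and $e_b$ are nonrandom, Lemma 2(a) gives
$$E\,\phi_T(G^*)\le3N(e_a)+3N(e_b)\le C\lambda.$$
Hence
$$\phi_T(G)\le\phi_T(G^*)+\|r(G)-G^*\|=o_P(\sqrt n).$$
Let $d$ attain the minimum in $\phi_T(G)$, and put $\tilde G=G-d$. Both $\|d\|$ and $h_T(\tilde G)$ are $o_P(\sqrt n)$. So the transformation protects the menu.

*Mildness.* When $a=b=\varepsilon$, the targets are $\varepsilon$ and $0$. The last bound in Lemma 2(a) gives $E\|f^*\|^2\le n\sqrt s/\lambda=o(n)$. By Lemma 2(b), the predictions have norm $o_P(\sqrt n)$. The bound on $d$ holds uniformly over populations. Therefore $\|\tilde G-Y\|=o_P(\sqrt n)$.

*Part (a).* Subtracting $d$ leaves the difference in means unchanged and changes $\sqrt n\,\mathrm{SE}_0$ by $o_P(1)$. So Theorem 1(b) carries over. All the point estimates agree to $o_P(n^{-1/2})$, because $h_T(\tilde G)=o_P(\sqrt n)$. It remains to bound the standard errors from below.

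Uniformly in $X$, the residual vector $r(\tilde G)-H_Xr(\tilde G)$ is within $o_P(\sqrt n)$ of $G^*$. Fix $\beta\in(0,1)$, and let $J$ be the set of coordinates where $|u_X|$ exceeds $\beta$. Condition 4 gives $\|u_X\|^2\le s/\rho$, so $|J|\le s/(\rho\beta^2)$. By (S.1),
$$\|G^*\circ\mathbf 1_J\|\le C\big(L|J|^{1/2}+\nu\big)\le C\nu/\beta=o(\sqrt n).$$
Every coordinate of $n|w_0|$ lies between $1$ and $C$. Hence $|w_X|\ge(1-\beta)|w_0|$ outside $J$. By (S.11), uniformly in $X$,
$$\sqrt n\,\mathrm{SE}_X(\tilde G)\ge(1-\beta)\sqrt n\,\mathrm{SE}_0(\tilde G)-o_P(1).$$
Since $\beta$ is arbitrary, the proof of Corollary 1.1 applies.

*Part (b).* Let $e$ be the vector of Lemma 2 for either target. When $V$ lies in the column space of some $X\in\mathcal X(T)$, (S.12) gives
$$\|H_Ve\|\le\phi_T(e)+\|e-r(e)\|\le\phi_T(e)+|\mathbf 1'e|/\sqrt n+|t'e|/\|t\|.$$
The left side is nonrandom, and the right side has expectation at most $3N(e)+C$. If the event has probability at least $1/2$, then $\|H_Ve\|\le12\lambda+C=o(\sqrt n)$. Now apply (S.10). ∎

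*Proof of Corollary 3.1 and remark (ii) in Section 6.* In case (a), all the regressors lie in one space of dimension at most $2K+2$, which contains $\mathbf 1$ and $T$. Let $d$ be the projection of $\varepsilon$ on that space. Then $h_T(\varepsilon-d)=0$, so $\omega_n^2\le(2K+2)/n$.

Let $H$ be the hat matrix of the intercept and all $K$ covariates. Each regression without interactions has variance inflation factor at most $\{1-\|Ht\|^2/(n\rho)\}^{-1}$, and $E\|Ht\|^2/(n\rho)\le K/(n-1)$. So $\eta_n=\{(K+1)/n\}^{1/2}$ discards none of them, with probability tending to one.

In case (b), Lemmas 1 and 4 show that $\sup_X\|u_X\|$ and $\sup_X\|H_Xr(\varepsilon)\|$ are both $O_P(\sqrt s)$. By (S.11), $h_T(\varepsilon)=O_P(s)=o_P(\sqrt n)$. Since $\phi_T(\varepsilon)\le\min\{h_T(\varepsilon),\sqrt n\}$, we get $\omega_n\to0$. The variance inflation factors are uniformly $1+O_P(s/n)$, so $\eta_n=n^{-1/4}$ suffices. ∎
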